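# The Panter–Dite Formula Is Not Uniform over Unimodal Densities: Sharp Remainders without Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Baghal [1] bounds the optimal $k$-level quantization error of a compactly supported log-concave density by the Panter–Dite term $C^3/(12k^2)$, where $C=\int f^{1/3}$, plus a remainder of order $k^{-9/(3+\beta)}$. Here $\beta$ limits how fast $f$ vanishes at the boundary. We determine the worst-case remainder on $[0,1]$ when log-concavity is weakened. For unimodal densities with a fixed upper bound and boundary exponent $\beta>0$, it is

$$(\kappa+o(1))\,\frac{6\beta}{3+\beta}\,\frac{\log k}{k^3},$$

where $\kappa>0$ is an absolute constant. Under a bound on total variation, it has exact order $k^{-9(1+\beta)/(3+4\beta)}$. The lower bounds come from one example. It shows that, for an absolute $\eta>0$ and every large $k$, some analytic decreasing density has error at least $(1+\eta)C^3/(12k^2)$.

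## 1 Background

Call a bounded measurable function $f\ge0$ on a compact interval, with positive integral, a *weight*. Its optimal $k$-level error, its $f^{1/3}$-mass and its *remainder* are

$$\mathcal C(f,k)=\min_{c_1,\dots,c_k}\int\min_i(x-c_i)^2f(x)\,dx,\qquad C(f)=\int f^{1/3},\qquad \mathcal R(f,k)=\mathcal C(f,k)-\frac{C(f)^3}{12k^2}.$$

The ratio $12k^2\mathcal C(f,k)/C(f)^3$ is unchanged by affine changes of variable and by multiplying $f$ by a constant. For each fixed $f$ it tends to $1$. This is the formula of Panter and Dite [2], whose rigorous form is due to Zador and to Bucklew and Wise [3]; see [4, Theorem 6.2]. Kreitmeier [5] shows that quantizers with equal distortion in every cell also reach this limit. Finite-$k$ bounds of Pierce type [6] have the right order, but involve a moment of $f$ in place of $C(f)$.

The closest earlier work is [1]. On $[0,1]$, it assumes that for a maximum point $m$ of $f$,

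$$f(x)\ge\ell x^\beta\ \text{ on }[0,m],\qquad f(x)\ge\ell(1-x)^\beta\ \text{ on }[m,1].\tag{1}$$

For log-concave densities satisfying (1), it proves $\mathcal R(f,k)\le O(k^{-9/(3+\beta)})$. Log-concavity enters through a variance inequality for one cell. The rest of the argument needs only unimodality, the bound $\mathrm{TV}(f)\le2\max f$, and (1). We ask what the best remainder is under these remaining hypotheses.

Fix $0<\ell<1<M$ and $\beta\in[0,\infty]$, with (1) omitted when $\beta=\infty$. Define two classes of probability densities on $[0,1]$ satisfying (1):

- $\mathcal U_\beta$ consists of the unimodal ones with $f\le M$.
- $\mathcal V_\beta$ consists of those whose total variation on $\mathbb R$ is at most $2M$.

Thus $\mathcal U_\beta\subset\mathcal V_\beta$. Expressions in $\beta$ are read as limits at $\beta=\infty$.

We know of no earlier matching bounds for these classes. Our lower bounds use densities that are not log-concave, and we do not claim that they hold in the log-concave subclass.

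## 2 Worst-Case Remainders

**Theorem 1.** *Let $K_k$ be the supremum of $12k^2\mathcal C(f,k)/C(f)^3$ over bounded unimodal densities with compact support. Then $1<K_k\le4$ for every $k$, and $K_k$ converges to a limit $K_\infty>1$.*

*Moreover, there are $\eta>0$ and a positive trigonometric polynomial $\psi$ such that $x^{-3}\psi(\log x)$ is strictly decreasing and, for every large $k$, its normalized restriction $f_k$ to a suitable compact interval satisfies*

$$\mathcal C(f_k,k)\ge(1+\eta)\,\frac{C(f_k)^3}{12k^2}.$$

**Theorem 2.** *There is an absolute constant $\kappa\in(0,1/3]$ such that, for $\beta\in(0,\infty]$ and $k\to\infty$,*

$$\sup_{f\in\mathcal U_\beta}\mathcal R(f,k)=(\kappa+o(1))\,\frac{6\beta}{3+\beta}\,\frac{\log k}{k^3}.$$

*For each such $\beta$, a single nonincreasing $f\in\mathcal U_\beta$ has $\limsup_k k^3\mathcal R(f,k)/\log k>0$. For $\beta=0$ the supremum has exact order $k^{-3}$.*

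**Theorem 3.** *For $\beta\in[0,\infty]$ and $k\to\infty$, with constants depending on $\ell,M,\beta$,*

$$\sup_{f\in\mathcal V_\beta}\mathcal R(f,k)\asymp k^{-9(1+\beta)/(3+4\beta)}.$$

The remainder in [1] is $k^{-3}\cdot k^{3\beta/(3+\beta)}$. For $\beta>0$, Theorem 2 replaces the second factor by its logarithm and shows that unimodality allows no more. The exponent in Theorem 3 also exceeds $9/(3+\beta)$ for every $\beta>0$. We obtain variational formulas for $K_\infty$ and $\kappa$, but not their numerical values.

We charge a price for each level, as in Lagrangian treatments of quantization [7]. For a weight $g$ on $[a,b]$, define its *excess* by

$$E(g)=\inf_{a=c_0<\dots<c_n=b}\left\{\sum_{i=1}^n\int_{c_{i-1}}^{c_i}\min(x-c_{i-1},c_i-x)^2g(x)\,dx+\frac{n-1}6\right\}-\frac{C(g)}4.\tag{2}$$

The infimum is also over $n\ge1$. The two endpoints are free levels, and we call each $(c_{i-1},c_i)$ a *gap*. The constants are chosen to match the identity

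$$\frac{t^3}{12}+\frac16-\frac t4=\frac{(t-1)^2(t+2)}{12}.\tag{3}$$

All three theorems rest on the existence of a decreasing weight with positive excess.

**Proposition 1.** *There is a positive trigonometric polynomial $\psi$, of some period $P$, such that $g(x)=x^{-3}\psi(\log x)$ is strictly decreasing on $(0,\infty)$ and its restriction to $[1,e^{NP}]$ has positive excess for all large integers $N$.*

The idea is to turn $x^{-3}$ into a smoothed staircase. Let its logarithm drop by $3\varepsilon$ per cell, with $\sqrt2$ steps per cell. The decay lowers the excess by about $\varepsilon^2/120$ per cell. The steps reduce $C$, which raises the excess by about $\varepsilon^2/96$. At this frequency, moving the levels recovers less than the difference.

We certify the last claim for all codebooks by subtracting a telescoping sum. This is the method of effective potentials, or sub-actions, for Frenkel–Kontorova chains [8, 9]. The proof has three steps.

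**Step 1: Construct the staircase.** Put $z_j=\pi\sqrt2\,j$. For an integer $J\ge2$, let

$$\phi=\sum_{j=1}^{J-1}\phi_j,\qquad \phi_j(y)=-\frac{q_j}{z_j}\sin(2z_jy),\qquad q_j=\Big(1-\frac1J\Big)\Big(1-\frac jJ\Big).$$

This function has period $\delta=1/\sqrt2$. Write $\langle\cdot\rangle$ for the mean over a period. Nonnegativity of the Fejér kernel gives $\phi'\le1-1/J$. As $J\to\infty$,

$$\langle\phi^2\rangle=\sum_j\frac{q_j^2}{2z_j^2}\longrightarrow\frac1{24}.$$

Since $\frac1{96}>\frac1{120}+\frac1{500}$, we can fix $J$ so that

$$\frac{\langle\phi^2\rangle}4>\frac1{120}+\frac1{500}.\tag{4}$$

For small $\varepsilon>0$, define

$$g(x)=(\varepsilon x)^{-3}\big(1+3\varepsilon\phi(y)\big),\qquad x=e^{\varepsilon y}.$$

The derivative of $g$ in $y$ has the sign of $\phi'-1-3\varepsilon\phi$, which is negative for small $\varepsilon$. Also $g^{1/3}dx=(1+3\varepsilon\phi)^{1/3}dy$. On $0\le y\le Y$, with $Y\in\delta\mathbb N$, we therefore have

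$$C(g)=Y\big(1-\varepsilon^2\langle\phi^2\rangle+O(\varepsilon^3)\big).\tag{5}$$

**Step 2: Expand the cost of one gap.** If a gap has endpoints $y\pm t/2$ in the logarithmic coordinate, its integral in (2) is

$$G_\varepsilon(y,t)=\int_{-t/2}^{t/2}d_\varepsilon(t,v)^2\big(1+3\varepsilon\phi(y+v)\big)\,dv,\qquad d_\varepsilon=\frac{\min\{1-e^{-\varepsilon(t/2+v)},\ e^{\varepsilon(t/2-v)}-1\}}{\varepsilon}.\tag{6}$$

The minimum changes branch at $v=\varepsilon^{-1}\log\cosh(\varepsilon t/2)$. Splitting the integral there shows that $G_\varepsilon(y,t)$ is smooth in $(\varepsilon,y,t)$, including at $\varepsilon=0$, where $d_0=t/2-|v|$.

As a function of $y$, $G_\varepsilon$ is a $\delta$-periodic trigonometric polynomial of degree less than $J$. The elementary integral

$$\int_c^{c'}\min(x-c,c'-x)^2x^{-3}dx=\log\frac{c'}c-2\,\frac{c'-c}{c'+c}$$

gives its mean:

$$\langle G_\varepsilon(\cdot,t)\rangle=\frac{\varepsilon t-2\tanh(\varepsilon t/2)}{\varepsilon^3}=\frac{t^3}{12}-\frac{\varepsilon^2t^5}{120}+O(\varepsilon^4).$$

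Hence, uniformly in $y$ and $0\le t\le6$,

$$G_\varepsilon=\frac{t^3}{12}+\varepsilon W_1(y,t)+\varepsilon^2W_2(y,t)+O(\varepsilon^3),\qquad\langle W_2(\cdot,1)\rangle=-\frac1{120},\tag{7}$$

where

$$W_1=3\int_{-t/2}^{t/2}\Big(\frac t2-|v|\Big)^2\phi(y+v)\,dv=\sum_j\phi_j(y)\,\frac{3(z_jt-\sin z_jt)}{2z_j^3}.$$

Write $\nabla U(y,t)=U(y+t/2)-U(y-t/2)$. Then $\nabla e^{2iz_jy}=2i\sin(z_jt)e^{2iz_jy}$, and $\sin z_j\ne0$ for all $j\ge1$. So there is a $\delta$-periodic trigonometric polynomial $U_1$ with

$$V:=W_1-\nabla U_1=\sum_j\phi_j(y)\,\frac3{2z_j^2}\Big(t-\frac{\sin z_jt}{\sin z_j}\Big).$$

We have $V(y,1)=0$ and

$$p(y):=\partial_tV(y,1)=\sum_j\phi_j(y)\,\frac{3(1-z_j\cot z_j)}{2z_j^2}.$$

The size of $p$ measures the gain from moving the levels. The next lemma is the reason for choosing $\sqrt2$.

**Lemma 1.** $\langle p^2\rangle<1/500$.

*Proof.* By orthogonality and $0\le q_j\le1$,

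$$\langle p^2\rangle\le\frac9{32\pi^4}\sum_{j\ge1}\frac{(\cot z_j-1/z_j)^2}{j^4}.$$

Since $\cot z_1=0.276\ldots$ and $1/z_1=0.225\ldots$, the first term of the series is below $0.01$. Since $\cot z_2=-1.67\ldots$ and $1/z_2=0.11\ldots$, the second is below $0.25$.

For $j\ge3$, let $n$ be the integer nearest to $j\sqrt2$. Then

$$|j\sqrt2-n|=\frac{|2j^2-n^2|}{j\sqrt2+n}\ge\frac1{2\sqrt2j+1/2}\ge\frac1{3j}.$$

Thus $|\cot z_j-1/z_j|\le3j/\pi+1/z_j\le j$. These terms contribute at most $\sum_{j\ge3}j^{-2}<0.4$. The series is below $2/3$, and $3/(16\pi^4)<1/500$. □

Put $\gamma=\frac1{120}+\langle p^2\rangle$. By (4) and Lemma 1,

$$\gamma<\langle\phi^2\rangle/4.\tag{8}$$

The trigonometric polynomial $W_2(\cdot,1)-p^2+\gamma$ has mean zero. It therefore equals $\nabla U_2(\cdot,1)$ for some $\delta$-periodic trigonometric polynomial $U_2$.

**Step 3: Bound every gap from below.** Let $U=\varepsilon U_1+\varepsilon^2U_2$ and

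$$H=G_\varepsilon+\frac16-\frac t4-\nabla U.$$

We claim that for small $\varepsilon$, uniformly in $y\in\mathbb R$ and $t>0$,

$$H(y,t)\ge-\big(\gamma\varepsilon^2+O(\varepsilon^3)\big)\,t.\tag{9}$$

Suppose first that $t\le6$, and put $u=t-1$. By (3) and (7),

$$H=\frac{u^2(t+2)}{12}+\varepsilon V+\varepsilon^2(W_2-\nabla U_2)+O(\varepsilon^3).$$

For some constant $A$, this is at least $u^2/6-A\varepsilon|u|-A\varepsilon^2$. It is therefore nonnegative when $|u|\ge A'\varepsilon$, for a large constant $A'$. When $|u|\le A'\varepsilon$, Taylor expansion at $t=1$ gives

$$H=\frac{u^2}4+\varepsilon up+\varepsilon^2(p^2-\gamma)+O(\varepsilon^3)=\Big(\frac u2+\varepsilon p\Big)^2-\gamma\varepsilon^2+O(\varepsilon^3).$$

This implies (9), because $t=1+O(\varepsilon)$.

Now suppose $t>6$. For $|v|\le t/2-2$ and small $\varepsilon$, we have $d_\varepsilon\ge3/2$ and $1+3\varepsilon\phi\ge1/2$. Hence $G_\varepsilon\ge t-4$. Since $\nabla U=O(\varepsilon)$ uniformly, $H>0$. This proves (9).

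Sum (9) over the gaps of any partition of $[0,Y]$. The terms $\nabla U$ add up to $U(Y)-U(0)=0$. With (5), we obtain

$$E(g)\ge Y\varepsilon^2\Big(\frac{\langle\phi^2\rangle}4-\gamma-O(\varepsilon)\Big)-\frac16,$$

with the implied constant independent of $Y$. By (8), we may fix $\varepsilon$ so that the coefficient of $Y$ is positive. This proves Proposition 1, with $P=\varepsilon\delta$. □

## 3 From the Excess to $k$ Levels

Both $E$ and $C$ are invariant under translation, reflection and the scaling $g\mapsto\rho^{-3}g(\cdot/\rho)$. If the interval is cut into $n$ pieces, with restrictions $g^{(1)},\dots,g^{(n)}$, then

$$\sum_iE(g^{(i)})\le E(g)\le\sum_iE(g^{(i)})+\frac{n-1}6.\tag{10}$$

The two inequalities follow by adding the cut points as free levels and as paid levels, respectively.

**Lemma 2.** *If $g>0$ and $\log g$ has total variation $L$ on its interval, then $-L/3-1/6\le E(g)\le L/3$.*

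*Proof.* Consider a gap with $g^{1/3}$-mass $t$, inside which $\log g$ has variation $v$. Comparing $g$ with its infimum and supremum shows that its integral $G$ in (2) satisfies

$$e^{-v}t^3/12\le G\le e^vt^3/12.\tag{11}$$

Suppose first that the variation in the interior of the whole interval is $L\le1$. Use $\lceil C(g)\rceil$ gaps, each with $t\le1$. Then $G\le t/12+v/6$, and summing gives $E(g)\le L/6$. Conversely, minimizing over $t$ shows that every gap has

$$G+\frac16-\frac t4\ge\frac{1-e^{v/2}}6\ge-\frac v6.$$

Hence $E(g)\ge-(L+1)/6$.

In general, cut where the cumulative variation first reaches each positive integer. There are at most $L$ cuts, and each open piece has variation at most $1$. Apply (10). □

**Lemma 3.** *Let $g$ be a weight and $C=C(g)$.*

*(a) For every $k$, $\mathcal C(g,k)\ge C/4+E(g)-k/6$. Equivalently,*

$$\mathcal R(g,k)\ge E(g)-\frac{(C-k)^2(C+2k)}{12k^2}.$$

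*(b) Suppose $\alpha,B\ge0$ and $E(g/h^3)\le\alpha C/h+B$ for all $h>0$. Then for $k>6B+2$,*

$$\mathcal C(g,k)\le\frac{(1+4\alpha)^3C^3}{12(k-6B-2)^2}.$$

*Proof.* For (a), use an optimal codebook in (2).

For (b), we need the known convexity of $n\mapsto\mathcal C(g,n)$; compare [10]. To prove it, merge optimal codebooks of sizes $n-1$ and $n+1$ into a sorted list, with multiplicity. The odd and even entries form two codebooks of size at most $n$. The two entries nearest to any $x$ can be taken adjacent, so one belongs to each new codebook. The sum of the two squared errors at $x$ therefore does not increase.

The sequence is positive, convex and tends to zero, so it is strictly decreasing. Define $h$ by $h^3/6=\mathcal C(g,k)-\mathcal C(g,k+1)$. Then $n=k$ minimizes $\mathcal C(g/h^3,n)+n/6$. Paying for the two endpoints in (2) bounds this minimum by $E(g/h^3)+C/(4h)+1/3$. Hence

$$\mathcal C(g,k)\le\frac{(1+4\alpha)Ch^2}4-\frac{(k-6B-2)h^3}6.$$

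Maximizing the right side over $h$ gives (b). □

In particular, if $C(g)=k$ and $f$ is obtained by rescaling $g$ to a density on $[0,1]$, then

$$\mathcal R(f,k)=\big(C(f)/k\big)^3\,\mathcal R(g,k)\ge\big(C(f)/k\big)^3E(g).\tag{12}$$

Every density $f\le M$ on $[0,1]$ has $M^{-2/3}\le C(f)\le1$.

Call a positive nonincreasing weight $g$ on $[a,b]$ a *block*, and put $L(g)=\log(g(a)/g(b))$. Define

$$\sigma=\sup_{\text{blocks}}\frac{E(g)}{C(g)},\qquad\kappa=\sup_{\text{blocks with }L(g)>0}\frac{E(g)}{L(g)}.\tag{13}$$

Both are positive by Proposition 1. Lemma 2 gives $\kappa\le1/3$, and shows that constant blocks have $E\le0$.

In the constructions below, $g$ is a block with $E_0=E(g)>0$, scaled so that $g(a)=1$. Write $C_0=C(g)$, $L_0=L(g)$ and $w=b-a$. Let $g_N$ be the concatenation of $N$ copies of $g$, scaled by $\rho=e^{iL_0/3}$ for $i=0,\dots,N-1$. It is a block decreasing from $1$ to $e^{-NL_0}$. By (10), it and its length $w_N$ satisfy

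$$C(g_N)=NC_0,\qquad E(g_N)\ge NE_0,\qquad w_N=O(e^{NL_0/3}).\tag{14}$$

**Proof of Theorem 1.** Let $f$ be unimodal, and partition its support into $k$ cells of $f^{1/3}$-mass $h=C(f)/k$. In each cell, let $c$ be the point nearest to the mode. Then $|x-c|f(x)^{1/3}\le|\int_c^xf^{1/3}|$ throughout the cell. Squaring and integrating against $f^{1/3}dx$ gives

$$\int_{\text{cell}}(x-c)^2f\le h^3/3.\tag{15}$$

Thus $K_k\le4$.

To prove $K_k>1$, fix $0<\zeta\le1/3$. Take $F=1+\zeta\mathbf 1_{[0,1/10]}$ on $[0,\Lambda]$, with $\Lambda$ chosen so that $C(F)=k$. Then $k\le\Lambda+\zeta/30$. Let $c_1$ be the first level of an optimal codebook. Apply (3) to the gaps between levels, and apply

$$\frac{c^3}3+\frac1{12}-\frac c4=\frac{(c-1/2)^2(c+1)}3$$

to the lengths of the two end intervals. This gives

$$\mathcal R(F,k)\ge\frac{(c_1-1/2)^2}3+\frac\zeta{10}\Big(c_1-\frac1{10}\Big)_+^2-\frac\zeta{120}\ge\frac\zeta{1500}.\tag{16}$$

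For the last inequality, keep the second term when $c_1\ge2/5$ and the first otherwise.

Next put $s=E_0/C_0$ and $N=\lfloor k/((1+4s)C_0)\rfloor$. Lemma 3(a) and (14) give $\mathcal C(g_N,k)\ge k/12-O(1)$, while $C(g_N)\le k/(1+4s)$. Hence

$$\frac{12k^2\mathcal C(g_N,k)}{C(g_N)^3}\ge(1+4s)^3-O(1/k).$$

For the block in Proposition 1, $g_N$ is a rescaled longer restriction of the same function $x^{-3}\psi(\log x)$. This proves the assertion about $f_k$. Taking the supremum over blocks gives $\liminf K_k\ge(1+4\sigma)^3$, so $\sigma$ is finite.

Conversely, let $f$ be unimodal and $\tau>0$. On the supporting interval, $f+\tau$ consists of at most one block and one reflected block. By (10), Lemma 3(b) applies with $\alpha=\sigma$ and $B=1/6$. Letting $\tau\to0$ gives $K_k\le(1+4\sigma)^3k^2/(k-3)^2$ for $k>3$. Therefore

$$K_\infty=(1+4\sigma)^3>1.\qquad\square$$

**Proof of Theorem 2.** For $\beta=0$, Lemmas 2 and 3(b) give $\mathcal R(f,k)\le O(k^{-3})$ on all of $\mathcal V_0$, because $\log f$ has variation at most $2M/\ell$. For the lower bound, choose $1+\zeta\le\min(M,1/\ell)$ in (16). The rescaled density belongs to $\mathcal U_0$, and the equality in (12) applies.

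Now let $\beta>0$ and put $\theta=3\beta/(3+\beta)$.

*Upper bound.* For $0<\tau\le1$, set $\tilde f=\max(f,\tau)$ on $[0,1]$. Condition (1) gives

$$C(\tilde f)-C(f)\le\tau^{1/3}\,|\{f<\tau\}|=O(\tau^{1/3+1/\beta}).\tag{17}$$

With $\tau=k^{-\theta}$, this is $O(1/k)$. By (10) and (13), for every $h>0$,

$$E(\tilde f/h^3)\le B:=2\kappa\log(M/\tau)+1/6.$$

Apply Lemma 3(b) to $\tilde f$. Since $\mathcal C(f,k)\le\mathcal C(\tilde f,k)$ and $C(f)\le1$, we obtain

$$\mathcal R(f,k)\le\frac{2\kappa\theta\log k+O(1)}{k^3}.$$

*Lower bound.* Fix $0<\theta'<\theta$ and let $N=\lfloor\theta'\log k/L_0\rfloor$. Take a plateau of height $1$ and length $k-2NC_0$. Attach $g_N$ on its right and the reflection of $g_N$ on its left. This weight has $C=k$. By (10), (14) and Lemma 2, its excess is at least $2NE_0-1/6$.

Rescale it to a density $f$ on $[0,1]$. Each flank has length $O(k^{\theta'/3-1})=o(1)$. The plateau height is at least $1$ and tends to $1$, so $C(f)\to1$. On the flanks, $f\ge k^{-\theta'}$. For finite $\beta$, the inequality $\theta'<\theta$ is equivalent to

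$$\theta'<\beta(1-\theta'/3),\tag{18}$$

so (1) holds with $m=1/2$ for large $k$. Thus $f\in\mathcal U_\beta$, and (12) gives

$$\mathcal R(f,k)\ge\Big(2\theta'\frac{E_0}{L_0}-o(1)\Big)\frac{\log k}{k^3}.$$

Let $\theta'\to\theta$ and $E_0/L_0\to\kappa$.

*A single density.* It suffices to treat finite $\beta$. Keep $g$ and $\theta'$ fixed. We build a nonincreasing weight $F\ge(1-x)^\beta$ in stages, starting with $F=1$ on $[0,1-r_1]$, where $r_1=1-1/M$.

Suppose $F$ is defined on $[0,1-r_j]$, with final value $\lambda_j\ge r_j^\beta$. For small $h$, put

$$N=\lfloor\theta'\log(1/h)/L_0\rfloor,\qquad r=hw_N\lambda_j^{-1/3},\qquad\lambda_{j+1}=\lambda_je^{-NL_0}.$$

By (14) and (18), $2r<r_j$ and $\lambda_{j+1}\ge(2r)^\beta$ once $h$ is small. Continue $F$ at height $\lambda_j$ up to $1-2r$. On $[1-2r,1-r]$, use a translate of $\lambda_jg_N(\lambda_j^{1/3}x/h)$. Set $r_{j+1}=r$.

However the later stages are chosen, the excess of $F/h^3$ has the following lower bounds:

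- on $[0,1-2r]$, it is at least $-\frac13\log(1/\lambda_j)-\frac16$, by Lemma 2;
- on $[1-2r,1-r]$, it is at least $NE_0$, by (14);
- on $[1-r,1]$, it is at least $-\lambda_{j+1}^{1/3}r/(4h)=-O(1)$, by (2) and (14).

Choose $h=h_j\le1/j$ so small that these add up to at least $NE_0/2$.

After all stages, set $F(1)=0$. Then $1/M\le\int F\le1$, so $f=F/\int F$ belongs to $\mathcal U_\beta$. For $k_j=\lfloor C(F)/h_j\rfloor$ and large $j$, Lemma 3(a) gives

$$\mathcal R(f,k_j)\ge h_j^3\big(NE_0/2-O(1)\big).$$

This is at least a positive constant times $k_j^{-3}\log k_j$. □

**Proof of Theorem 3.** The case $\beta=0$ was proved above. For $\beta>0$, put $\tau=k^{-3\beta/(3+4\beta)}$. Then

$$\tau^{1/3+1/\beta}=\frac1{k\tau}=o(1),$$

and the claimed rate is $1/(k^3\tau)$.

For the upper bound, $\log\max(f,\tau)$ has variation at most $2M/\tau$ on $[0,1]$. Lemmas 2 and 3(b), together with (17), give $\mathcal R(f,k)\le O(1/(k^3\tau))$.

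For the lower bound, fix a small $\nu>0$ and let $N=\lfloor\nu/\tau\rfloor=o(k)$. Start with a plateau of height $1$ and length $k-NC_0$. Follow it by $N$ copies of $\tau g(\tau^{1/3}x)$, reflecting every second copy. This weight has $C=k$, excess at least $NE_0-1/6$, and total variation on $\mathbb R$ at most $2+\nu$.

The oscillating part has length at most $\nu w\tau^{-4/3}=\nu wk\tau^{1/\beta}$. After rescaling to a density $f$ on $[0,1]$, its length is at most $2\nu w\tau^{1/\beta}$ for large $k$, and $f\ge e^{-L_0}\tau$ there. The plateau height lies between $1$ and $1+\nu w+o(1)$. For small enough $\nu$ and all large $k$, condition (1) therefore holds with $m=0$, and $\mathrm{TV}(f)\le2M$. Finally, (12) gives

$$\mathcal R(f,k)\ge M^{-2}k^{-3}(NE_0-1/6)\asymp\frac1{k^3\tau}.\qquad\square$$

## 4 Application to the Equal-Mass Quantizer

The quantizer of [1] uses $k$ cells of equal $f^{1/3}$-mass and their centroids. For $\beta>0$, it already achieves the order in Theorem 2, and its analysis needs no boundary condition.

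**Proposition 2.** *Let $f\le M$ be a unimodal density with support $[a,b]$, and let $C=C(f)$. For every $k\ge1$, the distortion of this quantizer is at most*

$$\frac{C^3}{12k^2}\left(1+\frac{6+13\log\big(kM(b-a)\big)}k\right).$$

*If $f$ is log-concave, the logarithm can be replaced by $\log k$.*

*Proof.* Put $h=C/k$, and let $v_i$ be the variation of $\log f$ inside cell $i$. The centroid does at least as well as the midpoint or the point used in (15). Cell $i$ therefore costs at most

$$\frac{h^3}{12}\min(4,e^{v_i})\le\frac{h^3}{12}\Big(1+\frac{3v_i}{\log4}\Big).$$

Use $h^3/3$ for the end cells. Each of them contains a point where $f^{1/3}\ge h/(b-a)$. By unimodality, the same lower bound holds on all inner cells. Since $C\ge M^{-2/3}$, their variations add up to at most $6\log(kM(b-a))$. Sum the costs and use $18/\log4<13$.

If $f$ is log-concave, then $f^{1/3}$ is a concave function of $\int_a^xf^{1/3}$, since its derivative in that coordinate is $(\log f)'/3$. Thus $f^{1/3}\ge(\max f)^{1/3}/k$ on the inner cells, and their variations add up to at most $6\log k$. □

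For the Beta densities $f\propto(1-x^2)^{(d-3)/2}$, $d\ge3$, used in TurboQuant [11], the relative remainder is thus at most $(6+13\log k)/k$ in every dimension. Theorem 1 shows that no upper bound on the relative remainder tending to zero with $k$ holds for all decreasing densities.
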